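# LIMITS OF ACCURACY FOR ℓ₁-REGULARIZED PROXIMAL-PL PROBLEMS WITH COORDINATEWISE INEXACT GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize $F=f+\lambda\|\cdot\|_1$, where $f$ is nonnegative and $L$-smooth and $F$ satisfies the proximal Polyak–Łojasiewicz condition with condition number $\kappa$. The only access to $f$ is a gradient with a worst-case error of at most $\theta\lambda$ in each coordinate, where $\theta<1$. In every dimension, the proximal gradient method approaches the approximation ratio $1/(1-\kappa\theta^2/(1-\theta)^2)$ at a linear rate, provided the denominator is positive. As $\theta\to0$ with $\kappa\theta^2$ fixed, this ratio is exactly optimal among randomized methods whose number of oracle calls is subexponential in the dimension. In the same limit with $\kappa\theta^2\ge1$, no such method guarantees any fixed ratio.

We also find the cost of going below this floor. Let $s$ bound $LF(0)/\lambda^2$, and suppose that $\kappa\theta^2\le1/2$, $C\le K\le\kappa\theta/65$ and $s\ge CK$, for an absolute constant $C$. Then lowering the floor by a factor $K$ takes $\exp(\tilde\Theta(sK))$ calls in the worst case over the dimension.

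## INTRODUCTION

We study the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+\lambda\|x\|_1,\tag{1}$$

where $f$ is a smooth nonnegative loss that may be non-convex and may be an average over the nodes of a network.

Karimi et al. (2016) proved linear convergence of the proximal gradient method (PGM) under the proximal Polyak–Łojasiewicz (PL) condition with constant $\mu$. Anonymous (n.d.) considers this method, and its decentralized version, with gradient errors of Euclidean norm $\delta$, and obtains accuracy of order $\delta^2/\mu$. The same floor is known without a regularizer (Ajalloeian & Stich, 2020; Stonyakin et al., 2023). Two shifted quadratics show that it cannot be improved in general.

The experiments of Anonymous (n.d.) have more structure. The loss is nonnegative, the regularizer is $\ell_1$, and the bias comes from rounding, so it is bounded in each coordinate. If this bound is $\theta\lambda$, the general estimate becomes $d\theta^2\lambda^2/\mu$, which says nothing in high dimension. We ask how far it can be improved.

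For convex problems, gradient errors can be charged to the diameter of the domain (d'Aspremont, 2008), including in non-Euclidean norms (Feldman et al., 2017). Under PL conditions there are lower bounds for exact gradients (Yue et al., 2023), networks (Bai et al., 2024) and unbiased noise (Masiha et al., 2026), as well as exact rates for PGM (Cortild & Ketels, 2026). These results concern the speed of convergence to the optimum. We know of no earlier determination of the error floor for (1), or of the cost of going below it.

We use several known ideas. The inequality $\|\nabla f\|^2\le 2Lf$ is standard for nonnegative losses (see Srebro et al., 2010), and Xiao & Zhang (2013) exploit sparsity of proximal iterates. Singer & Vondrák (2015) and Jin et al. (2018) hide a random direction behind errors in function values, and the latter also separate polynomial from exponential methods. Hidden paths go back to Hirsch et al. (1989) and Vavasis (1993), and Rubinstein (2016) embeds such paths using codes.

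The contributions are as follows.

1. **The exact floor of efficient methods.** PGM has a dimension-free approximation ratio, which tends to $1/(1-\kappa\theta^2)$ as $\theta\to0$ with $\kappa\theta^2<1$ fixed. In this limit, any better ratio requires exponentially many calls. See Section 2.

2. **The cost of lowering the floor.** In the parameter range given in the abstract, gaining a factor $K$ takes between $\exp(csK)$ and $\exp(CsK\ln^3\kappa)$ calls. The upper bound holds in every dimension. See Section 3.

3. **Time-varying networks.** The guarantee for PGM extends to the decentralized method with nonnegative local losses and a common regularizer. The lower bounds extend as well. See Section 4.

The upper bounds cover every rounding rule with the stated error. The lower bounds use worst-case errors, and we do not claim them for a particular rounding rule.

## 1 Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $a_\pm=\max\{\pm a,0\}$ and $F^*=\min F$. The map $\operatorname{soft}$ acts coordinatewise by $a\mapsto\operatorname{sign}(a)(|a|-1)_+$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

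### 1.1 Non-Distributed Case

**Assumption 1** (Smooth nonnegative loss). *We have $f\ge0$, and $\nabla f$ is $L$-Lipschitz.*

Define

$$m_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+\lambda\|y\|_1,\qquad D(x)=2L\big(F(x)-\min_y m_x(y)\big).$$

Smoothness gives $F\le m_x$.

**Assumption 2** (Proximal PL). *For all $x$, $D(x)\ge2\mu(F(x)-F^*)$.*

**Assumption 3** (Inexact gradient). *A call at $x$ returns a vector $g(x)$ with $\|g(x)-\nabla f(x)\|_\infty\le\theta\lambda$, where $0<\theta<1$.*

For $\kappa,s\ge1$, let $\mathcal P(\kappa,s)$ be the class of problems (1), in all dimensions, that satisfy Assumptions 1 and 2 with

$$L/\mu\le\kappa,\qquad LF(0)/\lambda^2\le s.$$

A method knows these parameters, may be randomized, and may query and output arbitrary points. It receives no function values.

Replacing $F(x)$ by $(L/\lambda^2)F(\lambda x/L)$ gives $L=\lambda=1$ and preserves $\kappa$, $s$, $\theta$ and approximation ratios. **We use these units in all statements below.**

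### 1.2 Distributed Minimization Problem

Here $f=\frac1n\sum_{i=1}^n f_i$, where each $f_i$ satisfies Assumption 1. Node $i$ has an oracle $g_i$ for $f_i$ that satisfies Assumption 3. A communication round multiplies the matrix of local vectors by a mixing matrix supported on the current graph.

**Assumption 4** (Network). *Every round preserves the average of the local vectors. Any $\tau$ consecutive rounds contract their Frobenius distance from this average by a factor $1-\nu$, where $\nu\in(0,1)$.*

## 2 Proximal Gradient Method

PGM is the iteration $x^{k+1}=\operatorname{soft}(x^k-g(x^k))$. Section 2.1 bounds its error, and Section 2.2 gives the matching lower bound.

### 2.1 Dimension-Free Error Floor

Errors matter only in coordinates near or above the threshold, and there are few of those.

**Lemma 5.** *Under Assumption 1, for $b\in(0,1]$, at most $2F(x)/b^2$ indices satisfy $|x_i|+|\partial_if(x)|\ge b$.*

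*Proof.* We have $0\le f(x-\nabla f(x))\le f(x)-\frac12\|\nabla f(x)\|^2$. Hence

$$\sum_i\big(|x_i|+\tfrac12|\partial_if(x)|^2\big)\le F(x).$$

Each index in question contributes at least $b^2/2$. □

**Theorem 6.** *Let Assumptions 1–3 hold, put $\vartheta=\theta/(1-\theta)$, and suppose $\kappa\vartheta^2<1$. With $q=1-1/\kappa+\vartheta^2$, PGM satisfies*

$$F(x^N)\le q^NF(x^0)+(1-q^N)\frac{F^*}{1-\kappa\vartheta^2}.$$

*Proof.* Let $p=\operatorname{soft}(x-\nabla f(x))$ and $x^+=\operatorname{soft}(x-g(x))$. The model $m_x$ is a sum of 1-strongly convex functions of single coordinates, and $p$ minimizes it. The $i$-th function has a subgradient of size at most $\theta$ at $x_i^+$. So it exceeds its minimum there by at most $\theta^2/2$.

Moreover, $x_i^+=p_i=0$ unless $|x_i|+|\partial_if(x)|\ge1-\theta$. Lemma 5 and Assumption 2 give

$$F(x^+)\le m_x(p)+\vartheta^2F(x)\le qF(x)+F^*/\kappa.$$

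Iterating proves the claim. □

### 2.2 Optimality of the Floor

**Theorem 7.** *Let $A>0$ and $\rho>1$ satisfy $\rho(1-A)<1$. There is $\theta_0(A,\rho)>0$ with the following property. Let $\theta\le\theta_0$, let $\kappa\ge A/\theta^2$, and let $s\ge\theta^{-2}$ be an even integer. Then there is a random problem in $\mathcal P(\kappa,s)$ of dimension at most $2s$, with an oracle satisfying Assumption 3, on which the output $\hat x$ of every method making at most $N$ calls obeys*

$$\Pr\{F(\hat x)\le\rho F^*\}\le(N+1)\exp(-\theta^4s/2).$$

The proof is in Appendix A. For $\kappa\theta^2=A<1$, Theorems 6 and 7 give the same limiting ratio $1/(1-A)$. For $A\ge1$, Theorem 7 applies to every $\rho$. The critical error per coordinate is therefore asymptotically $\lambda/\sqrt\kappa$, with constant one.

**Remark 8.** Non-convexity is essential. If $f$ is convex and $x^*$ minimizes $F$, the usual three-point inequality gives

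$$F(x^{k+1})\le F^*+\tfrac12\|x^k-x^*\|^2-\tfrac12\|x^{k+1}-x^*\|^2+\theta\|x^{k+1}-x^*\|_1.$$

Since $\|x\|_1\le F(x)$, the averaged iterates attain the limiting ratio $(1+\theta)/(1-\theta)$ for every $\kappa$.

## 3 Analysis below the Floor

For small $\theta$ and $\kappa\theta^2\le1/2$, Theorem 6 gives an additive error of order $\kappa\theta^2s$ on $\mathcal P(\kappa,s)$.

Let $N(\varepsilon)$ be the least number of calls with which some method achieves $F(\hat x)-F^*\le\varepsilon$ with probability at least $1/2$. The method must do so for every problem in $\mathcal P(\kappa,s)$ and every oracle satisfying Assumption 3.

**Theorem 9.** *There are absolute constants $c,C>0$ such that, if*

$$\kappa\theta^2\le\tfrac12,\qquad C\le K\le\frac{\kappa\theta}{65},\qquad s\ge CK,$$

*then*

$$c\,sK\;\le\;\ln N\!\left(\frac{\kappa\theta^2s}{K}\right)\;\le\;C\,sK\ln^3\kappa.$$

*The upper bound is attained by a deterministic method. The lower bound uses dimension at most $s2^{K^2}$.*

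The upper bound is proved in Appendix B. The method guesses the errors on the $O(s)$ relevant coordinates and prunes the resulting search tree at many scales.

The lower bound is proved in Appendix C. It hides about $s/K$ words, each with about $K$ letters from an alphabet of size $2^{\Theta(K)}$. Lemma 5 allows only $O(s)$ coordinates to be in use at once. Each word is therefore entered letter by letter through one reusable group of coordinates, and each letter is stored in a single new coordinate.

**Remark 10.** The restriction $K=O(\kappa\theta)$ is necessary. Let $\ell(u)=\int_0^u\min\{v_+,1\}\,dv$ and

$$f_b(x)=\sum_{i=1}^d\Big(\ell(2-x_i)+\frac\theta2(x_i-b)^2\Big),\qquad b\in\{0,1\}.$$

If $\kappa\theta\ge2$, both problems belong to $\mathcal P(\kappa,4d)$, and $\nabla f_0$ is a valid oracle for both. Since $F_b(x)-F_b^*\ge\frac\theta2\|x-b\mathbf 1\|^2$, every output has error at least $\theta d/8$ on one of them. Thus no number of calls guarantees error below $c\theta s$.

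## 4 Analysis for Distributed Case

Consider the decentralized method of Anonymous (n.d.) with unit step and $x_i^0=0$. Node $i$ forms $y_i=x_i^k-g_i(x_i^k)$. Then $T$ communication rounds turn $(y_i)$ into $(z_i)$, and $x_i^{k+1}=\operatorname{soft}(z_i)$.

**Theorem 11.** *In the setting of Section 1.2, let $F\in\mathcal P(\kappa,s)$ and $\zeta>0$. Suppose $\theta'=\theta+2\zeta<1$ and $A=\kappa(\theta'/(1-\theta'))^2<1$. Take*

$$T=\tau\left\lceil\frac1\nu\ln\frac{\sqrt n\,\big(2\zeta+\sqrt{2s/(1-A)}+\theta\sqrt d\big)}{\zeta}\right\rceil.$$

*Then $\|x_i^k-u^k\|\le\zeta$ for all $i,k$, where $(u^k)$ satisfies the bound of Theorem 6 with $\theta'$ in place of $\theta$.*

*Proof.* Put $u^0=0$ and $u^{k+1}=\operatorname{soft}(\bar y)$, where $\bar y$ is the average of the $y_i$. Suppose the claim holds up to step $k$. Then $u^k-\bar y$ differs from $\nabla f(u^k)$ by at most $\theta+2\zeta$ in each coordinate. So $u^{k+1}$ is a PGM step with error $\theta'$.

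Theorem 6 also gives $F(u^k)\le s/(1-A)$. Since $\frac1n\sum_i\|\nabla f_i(u^k)\|^2\le2f(u^k)$, we have

$$\Big(\sum_i\|y_i-\bar y\|^2\Big)^{1/2}\le\Big(\sum_i\|y_i-u^k\|^2\Big)^{1/2}\le\sqrt n\,\Big(2\zeta+\sqrt{2s/(1-A)}+\theta\sqrt d\Big).$$

Thus $\|z_i-\bar y\|\le\zeta$. Nonexpansiveness of $\operatorname{soft}$ completes the induction. □

**Remark 12.** Giving all nodes the same loss and oracle transfers the lower bounds of Theorems 7 and 9 to the total number of calls in any network. They hold even with unlimited communication.

## 5 Conclusion

For nonnegative losses with $\ell_1$ regularization and coordinatewise errors, the floor of PGM under the proximal PL condition does not depend on the dimension. In the small-error limit its constant is optimal among subexponential methods. In the range of Theorem 9 a smaller error is attainable, at a cost exponential in $s$ times the factor gained. The logarithmic gap in that theorem remains open, as does the exact floor for rounding to the nearest grid point.

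## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Decentralized proximal gradient method for non-convex composite problems with inexact gradient. Manuscript under double-blind review, n.d.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569, 2024.

D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582, 2026.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 2008.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

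C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

F. Stonyakin, I. Kuruzov, and B. Polyak. Stopping rules for gradient methods for non-convex problems with additive noise in gradient. *Journal of Optimization Theory and Applications*, 2023.

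S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 2013.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

## A Proof of Theorem 7

Both lower bounds use the following standard observation.

**Lemma 13.** *Suppose a random oracle agrees with a fixed map $g_0$ outside a random set $B$, and $\Pr\{x\in B\}\le p$ for every fixed $x$. Then a method making at most $N$ calls outputs a point of $B$ with probability at most $(N+1)p$.*

*Proof.* Fix the method's randomness and run it against $g_0$. With probability at least $1-(N+1)p$, its queries and output all avoid $B$. On this event the real run is identical. □

### A.1 Construction

Fix $a$ with $1-1/\rho<a<\min\{A,1\}$. In this appendix $\theta$ is sufficiently small, and the constants in $O(\cdot)$ depend only on $a$. Set

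$$\alpha=\theta^{1/12},\qquad k=\theta/\alpha^2,\qquad \omega=\alpha\sqrt{a/(1-a)},\qquad m=\lceil\theta^2s\rceil.$$

We work with $Z=(X,Y)\in\mathbb R^s\times\mathbb R^m$ and $F=f+R$, where $R(Z)=\|Z\|_1/\sqrt s$. The actual problem is $x\mapsto sF(x/\sqrt s)$. It has $\lambda=1$ and the same $L$ and $\mu$.

Let $e=\mathbf 1/\sqrt s$, $v=(\xi,-\xi)/\sqrt s$ and $w=\xi'/\sqrt m$, where $\xi\in\{\pm1\}^{s/2}$ and $\xi'\in\{\pm1\}^m$ are independent and uniform. Put $Z^\circ=(\alpha e+\alpha^2v,0)$ and $p=\langle e,X\rangle$. Then $R(Z^\circ)=\alpha$ and $R(Z)\ge\max\{|p|,|\langle v,X\rangle|\}$. Define

$$\ell(u)=\int_0^u\min\{t_+,2\}\,dt,\qquad T(u)=\alpha\int_0^u\min\{t_+,\alpha^3\}\,dt,$$

$$U(Z)=\langle v,X\rangle+\omega\langle w,Y\rangle-\theta\sqrt{1+\|Z\|^2},\qquad \phi(Z)=1+\alpha-p-T(U(Z)),$$

$$f(Z)=\ell(\phi(Z))+\frac k2\|Z-Z^\circ\|^2.$$

The function $U$ is concave and $(1+O(\alpha))$-Lipschitz. Also $\|\nabla\phi\|\le1+O(\alpha)$, and $\nabla\phi$ is $O(\alpha)$-Lipschitz. Since $0\le\ell'\le2$ and $\ell'$ is 1-Lipschitz, Assumption 1 holds with $L=1+O(\alpha)$. Moreover $LF(0)=\frac12+O(\alpha)\le1$, which gives the required bound $s$ for the actual problem.

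### A.2 The Optimal Value

We claim that

$$\frac{1-a}2\le F^*\le\frac{1-a}2+O(\alpha).\tag{2}$$

Put $b=1-a$ and $t=\alpha^4\omega\|Y\|$. Then $\frac k2\|Y\|^2=\frac b{2a}t^2$ and $T(U)\le\alpha^4R+t$. Using $\ell(u)\ge bu-b^2/2$ and $b(1+\alpha^4)\le1$, we get

$$F\ge b(1-t)-\frac{b^2}2+\frac b{2a}t^2\ge\frac b2.$$

For the upper bound take $X=0$ and $Y=aw/(\alpha^4\omega)$. Then $\|Y\|=O(\alpha^{-5})$, $R=O(\alpha)$ and $T(U)=a+O(\alpha)$. Hence $F=b^2/2+ab/2+O(\alpha)$, which proves (2).

### A.3 The Proximal PL Condition

For any $Z'$, evaluating the model at $Z+\frac kL(Z'-Z)$ and using convexity of $R$ gives

$$D(Z)\ge2kE(Z,Z'),\qquad E(Z,Z'):=\langle\nabla f(Z),Z-Z'\rangle+R(Z)-R(Z')-\frac k2\|Z-Z'\|^2.\tag{3}$$

*Case $U(Z)\le\alpha^3$.* Put $\Delta=\|Z-Z^\circ\|$ and $r=\ell'(\phi(Z))$. We have $U(Z^\circ)-U(Z)\ge(1-O(\alpha))\alpha^2$. Lipschitz continuity and concavity of $U$ give

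$$k\Delta\ge(1-O(\alpha))\theta,\qquad\langle\nabla U(Z),Z^\circ-Z\rangle\ge\alpha^2/2.$$

Write $E=E(Z,Z^\circ)$, and evaluate $T,T'$ at $U(Z)$. Then

$$E\ge R(Z)-\alpha-r(p-\alpha)+\frac{\alpha^2}2rT'+\frac k2\Delta^2.\tag{4}$$

Now $R(Z)\ge p$, $p-\alpha=1-\phi-T$ and $(1-r)(1-\phi)\ge(1-r)^2$. Therefore

$$E-\frac k2\Delta^2\ge(1-r)^2-(1-r)T+\frac{\alpha^2}2rT'\ge0.$$

The last inequality follows from $T\le1/2$ when $r\le1/2$, and from $T\le\alpha^3T'$ when $r>1/2$. Thus

$$D(Z)\ge k^2\Delta^2\ge(1-O(\alpha))\theta^2.\tag{5}$$

Since $\ell(\phi)=r\phi-r^2/2$, inequality (4) also gives $F(Z)-E\le r-r^2/2+\alpha\le\frac12+\alpha$. By (2), (3) and (5),

$$F(Z)-F^*\le\frac a2+\alpha+E\le\frac{a+O(\alpha)}{2\theta^2}D(Z).$$

*Case $U(Z)>\alpha^3$.* On this open set, $f$ coincides with

$$\ell\big(1+\alpha-p-\alpha^4(U-\alpha^3/2)\big)+\frac k2\|Z-Z^\circ\|^2.$$

This function is globally $k$-strongly convex, because $\ell$ is convex and nondecreasing and $U$ is concave. A minimizer $Z^*$ of $F$ has $D(Z^*)=0$, so by (5) it lies in the same open set. Hence $E(Z,Z^*)\ge F(Z)-F^*$, and (3) gives $D(Z)\ge2k(F(Z)-F^*)$.

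The two cases give Assumption 2 with $L/\mu\le(a+O(\alpha))/\theta^2\le\kappa$.

### A.4 The Oracle

The oracle returns $\nabla f(Z)+\theta(v,0)$. In the actual problem gradients are multiplied by $\sqrt s$, so each coordinate error is at most $\theta$. Outside $B=\{U>0\}$, the answer does not depend on $(v,w)$.

For fixed $Z$, the quantity $\langle v,X\rangle+\omega\langle w,Y\rangle$ is a weighted sum of independent signs. Its squared weights sum to at most $\|Z\|^2/m$. Hoeffding's inequality gives

$$\Pr\{Z\in B\}\le e^{-\theta^2m/2}\le e^{-\theta^4s/2}.$$

Outside $B$ we have $F\ge\ell(1+\alpha-p)+p\ge1/2$, which exceeds $\rho F^*$ by (2). Lemma 13 finishes the proof. □

## B Proof of the Upper Bound in Theorem 9

Put

$$K_1=65K,\qquad\varepsilon_1=\frac{\kappa\theta^2s}{K_1},\qquad\rho^2=\frac{\varepsilon_1}\kappa,\qquad\Lambda=10\log_2\kappa,\qquad r_j=\frac{2^j\rho^2}{32\theta\Lambda}.$$

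The hypotheses give $\theta\le1/200$, $\kappa\ge200$ and $\theta s\le\varepsilon_1\le s/2$. It suffices to reach error $\varepsilon_1+64\theta s$.

Let $J$ be the first index with $r_J\ge4s$. Then $r_J<8s$ and $2^J<256K_1\Lambda/\theta\le256\kappa\Lambda$, so $J\le\Lambda$.

The method stores the oracle's answers. Let $I(x)=\{i:|x_i-g(x)_i|>1/2\}$. Call $x$ *admissible* if $\|x\|_1\le2s$ and $|I(x)|\le64s$. This can be tested with one call. By Lemma 5, every point with $F(x)\le2s$ is admissible.

### B.1 Comparing Points

For admissible $x,y$, estimate $f(y)-f(x)$ by a Riemann sum of $\langle g,y-x\rangle$ along the segment, using $Q=\lceil4s/\theta\rceil$ calls. Adding the known regularizer estimates $F(y)-F(x)$ with error at most

$$\theta\|y-x\|_1+\frac{\|y-x\|^2}{2Q}\le2\theta\|y-x\|_1.\tag{6}$$

### B.2 One Branching Step

For admissible $x$, consider all vectors $\hat g=g(x)+e$, where $e$ is supported on $I(x)$ and has entries in $[-\theta,\theta]\cap\frac\theta{16\sqrt{K_1}}\mathbb Z$. For each of them form

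$$\hat p=\operatorname{soft}(x-\hat g),\qquad y=x+t(\hat p-x),\qquad t=\min\{1,\rho/\|\hat p-x\|\}.\tag{7}$$

Let the list $\mathcal A_0(x)$ consist of $x$ and all admissible points $y$ obtained in this way. Its size is at most $e^{Cs\Lambda}$.

Suppose $F^*+\varepsilon_1\le F(x)\le2s$. Let $p$ minimize $m_x$, and put $h=F(x)-m_x(p)$. Assumption 2 gives $h\ge\rho^2$, and strong convexity gives $\|p-x\|^2\le2h$.

Both $p$ and $\hat p$ vanish outside $I(x)$. On $I(x)$, some $\hat g$ is within Euclidean distance $\rho/2$ of $\nabla f(x)$. For this choice,

$$m_x(\hat p)\le m_x(p)+\rho^2/8,\qquad\|\hat p-x\|\le\sqrt{2h}+\rho/2\le2\sqrt h.$$

Convexity of $m_x$ gives $F(y)\le F(x)-\frac78th\le F(x)-\rho^2/4$. In particular, this $y$ is admissible.

### B.3 Pruning

For $1\le j\le J$, construct $\mathcal A_j(x)$ as follows.

1. Form the candidates $\bigcup_{y\in\mathcal A_{j-1}(x)}\mathcal A_{j-1}(y)$.
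2. Choose a maximal subset of *centers* with pairwise $\ell_1$ distances greater than $r_j$. Assign each candidate to a center within distance $r_j$.
3. Compare each candidate with its center as in B.1. Keep the candidate with the smallest estimate in each group.

By (6), pruning raises the best value by at most $4\theta r_j=2^j\rho^2/(8\Lambda)$. Induction on $j$ shows that, whenever $F(x)\le2s$,

$$\min_{\mathcal A_j(x)}F\le\max\left\{F^*+\varepsilon_1+8\theta r_j,\;F(x)-2^j\rho^2\Big(\frac14-\frac j{8\Lambda}\Big)\right\}.$$

The right side is at most $2s$, so the inductive hypothesis can be applied twice in succession.

The list $\mathcal A_J(x)$ is a single point, because admissible points are within $\ell_1$ distance $4s$ of each other. Its value is at most

$$\max\{F^*+\varepsilon_1+64\theta s,\;F(x)-16\theta s\}.$$

Applying $\mathcal A_J$ repeatedly, $\lceil1/\theta\rceil$ times from zero, gives the required accuracy.

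### B.4 Number of Calls

Every candidate at level $j$ is reached from $x$ by at most $2^j$ steps (7), each of length at most $\rho$. Consider one such step, taken from a point $x'$, and put

$$\Delta=(x'-\nabla f(x'))-(x-\nabla f(x)),\qquad\text{so that }\|\Delta\|\le2^{j+1}\rho.$$

Its target $\hat p$ satisfies, for $i\notin I(x)$,

$$|\hat p_i|\le\big(|\Delta_i|+\tfrac12+3\theta-1\big)_+\le\big(|\Delta_i|-\tfrac14\big)_+\le\Delta_i^2.$$

Each candidate is a convex combination of $x$ and such targets. It therefore lies within $\ell_1$ distance $4^{j+1}\rho^2$ of the subspace spanned by $x$ and the coordinate vectors in $I(x)$. This subspace has dimension at most $64s+1$.

If $2^j\le1/(1024\theta\Lambda)$, this distance is at most $r_j/8$. The centers then give an $r_j/2$-separated subset of the $\ell_1$ ball of radius $4s$ in that subspace. By comparing volumes, there are at most

$$(1+16s/r_j)^{64s+1}\le e^{Cs\Lambda}$$

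centers. Let $j_0$ be the last such level, or zero if there is none. Then $2^{J-j_0}\le CK\Lambda^2$.

Let $M_j$ be the largest list size at level $j$, and $N_j$ the largest number of calls. We have $M_j\le e^{Cs\Lambda}$ for $j\le j_0$. At every level,

$$M_j\le M_{j-1}^2,\qquad N_j\le(1+M_{j-1})N_{j-1}+QM_{j-1}^2.$$

Consequently $\ln N_J\le Cs\Lambda(J+2^{J-j_0})\le CsK\Lambda^3$. The $\lceil1/\theta\rceil$ repetitions do not change this order. □

## C Proof of the Lower Bound in Theorem 9

We first state the properties of one block, then derive the lower bound, and finally construct the block.

**Lemma 14.** *There are absolute constants $c_0,r_0>0$ with the following property. For every integer $k\ge2$ and every $0<\delta\le c_0/k$, there are a function $V$, functions $H_w$ and points $x_w$ in dimension at most $2^{k^2+2}$, indexed by $2^{k^2}$ values of $w$. The function $G_w=V+\delta H_w+\|\cdot\|_1$ is minimized at $x_w$, and:*

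**(a)** *The gradients $\nabla V$ and $\nabla H_w$ are $C$-Lipschitz, and $\|\nabla H_w\|_\infty\le C$. Also $V+\delta H_w\ge-Ck$ and $G_w(0)\le Ck$. The balls of radius $r_0$ around the points $x_w$ are disjoint.*

**(b)** *If $\|x-x_w\|\le r_0$ and $\xi\in\partial G_w(x)$, then*
$$\langle\xi,x-x_w\rangle\ge G_w(x)-G_w(x_w)\ge c\delta\|x-x_w\|^2.$$

**(c)** *If $\|x-x_w\|\ge r_0$ and $\xi\in\partial G_w(x)$, then*
$$\|\xi\|\ge c\delta,\qquad G_w(x)-G_w(x_w)\le C(k/\delta)\|\xi\|^2.$$

Here $\partial$ denotes the gradient of the smooth part plus the subdifferential of the norm.

### C.1 Combining the Blocks

Let $\varepsilon=\kappa\theta^2s/K$. Take $n\ge\varepsilon$ blocks $x^1,\dots,x^n$ with independent uniform indices $w^1,\dots,w^n$.

Fix a smooth nonincreasing function $\eta_0$ equal to 1 on $[0,r_0^2/4]$ and to 0 on $[r_0^2,\infty)$. Fix a smooth nondecreasing function $\Psi$ equal to 0 below $1/2$ and to 1 above $3/4$. Define

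$$S(x)=\frac1n\sum_i\eta_0(\|x^i-x_{w^i}\|^2),$$

$$f(x)=\sum_i\big(V(x^i)+\delta H_{w^i}(x^i)+Ck\big)+2\varepsilon\big(1-\Psi(S(x))\big).$$

By (a), $f\ge0$ and $F(0)\le Ckn$. The Hessian of the last term has norm at most $C\varepsilon/n\le C$. Thus $f$ is $L$-smooth for an absolute constant $L\ge1$. All terms of $F$ are minimized at $(x_{w^i})_i$, so

$$F(x)-F^*=\sum_i\big(G_{w^i}(x^i)-G_{w^i}(x_{w^i})\big)+2\varepsilon\big(1-\Psi(S(x))\big).\tag{8}$$

Let $\xi\in\partial F(x)$. Its block $\xi^i$ is a subgradient of $G_{w^i}$ plus a nonnegative multiple of $x^i-x_{w^i}$. That multiple vanishes outside the ball of radius $r_0$.

By (b) and (c), the $i$-th summand of (8) is at most $C(k/\delta)\|\xi^i\|^2$. Also $\|\xi^i\|\ge c\delta$ whenever $\|x^i-x_{w^i}\|\ge r_0/2$. If $\Psi(S(x))<1$, at least $n/4$ blocks are this far away. Therefore

$$F(x)-F^*\le M\|\xi\|^2,\qquad M=C\Big(\frac k\delta+\frac\varepsilon{n\delta^2}\Big).$$

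This implies Assumption 2 by a standard argument (cf. Karimi et al., 2016). Let $p$ minimize $m_x$. Then $D(x)\ge L^2\|p-x\|^2$, and $\partial F(p)$ contains a vector of norm at most $2L\|p-x\|$. Also $F(p)\ge m_x(p)-L\|p-x\|^2$. Hence

$$F(x)-F^*\le\Big(\frac3{2L}+4M\Big)D(x),$$

and the condition number is at most $3+8LM$.

The oracle returns $\nabla f$ with the terms $\delta\nabla H_{w^i}$ omitted. For an absolute constant $C_1\ge1$, its error is at most $C_1\delta$ in each coordinate, and

$$LF(0)\le C_1kn,\qquad L/\mu\le C_1\Big(\frac k\delta+\frac\varepsilon{n\delta^2}\Big).$$

Choose $\delta=\theta/C_1$, $k=\lfloor c_1K\rfloor$ and $n=\lfloor s/(C_1k)\rfloor$, where $c_1$ is a small absolute constant. Taking the constant in Theorem 9 large ensures $k\ge2$ and $n\ge1$. Then

$$k\delta\le c_1,\qquad k/\delta\le C_1c_1\kappa,\qquad\varepsilon/n\le2C_1c_1\kappa\theta^2.$$

For small enough $c_1$, we get $k\delta\le c_0$ and $n\ge\varepsilon$, and the problem belongs to $\mathcal P(\kappa,s)$. Its dimension is at most $s2^{K^2}$.

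Outside $B=\{S>1/2\}$, the oracle returns $(\nabla V(x^i))_i$, and the error (8) is at least $2\varepsilon$. Rescaling to $L=1$ only increases this error.

A fixed block $x^i$ belongs to at most one of the balls in (a). Thus

$$\Pr\{x\in B\}\le2^n2^{-k^2n/2}\le2^{-k^2n/4}\le e^{-csK}.$$

Lemma 13 gives the lower bound. □

### C.2 Construction of One Block

Choose $2^k$ vectors of norm at most 2 in $\mathbb R^k$ with pairwise distances at least 1. They exist because a maximal 1-separated set covers the ball of radius 2 by unit balls. Call these vectors *letters*.

A *word of level $j$* is a sequence of $j$ letters, where $1\le j\le k$. For a word $u$, let $c_u$ be its last letter, and let $u^-$ be its *parent*, obtained by deleting that letter. The index $w=(w_1,\dots,w_k)$ ranges over words of level $k$, and $w|j$ is its prefix of level $j$.

Write a point as $x=(t+4,\;z+4\cdot\mathbf 1,\;y)$. The scalar $t$ is a clock, and $z\in\mathbb R^k$ selects a letter. The vector $y$ has a coordinate $y_u$, with basis vector $e_u$, for each word. Let $y^j$ be its level-$j$ part.

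**Schedule.** Fix a smooth function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Put $r=1/100$, $T=5k$, $\tau_j=t-5(j-1)$ and $E(t)=1+\chi\big(\frac{t+k}{12k}\big)$. Define

$$P_j=E(t)\chi(\tau_j),\qquad a_j=\chi(\tau_j-1),\qquad h_j=\chi(\tau_j-2),\qquad\rho_j=r+50\chi(\tau_j-3).$$

In this order, these four functions separate the letters, cancel the penalty on one coordinate, move that coordinate to 1, and release $z$. Primes on them denote derivatives in $t$. We have

$$P_j'\ge cP_j/k\qquad\text{for }0\le t\le T+4.\tag{9}$$

**The visible function.** Let $q(z)$ be a smooth nondecreasing function of $\|z\|^2$, equal to $\|z\|^2$ for $\|z\|\le6$ and to 50 for $\|z\|\ge8$. Let $\beta(Q)=(1-Q/r^2)_+^2$. For a word $u$ of level $j$, put

$$Q_u=\|y^j-h_je_u\|^2+\|y^{j-1}-e_{u^-}\|^2+\big(q(z-c_u)-\rho_j\big)_+^2,$$

omitting the middle term when $j=1$. Define

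$$U_j=P_j-\sum_{u\text{ of level }j}\beta(Q_u)(P_j+a_jy_u),$$

$$\Pi_0=t_-^2+(t-T-3)_+^2+(\|z\|-2)_+^2+\sum_u(|y_u|-2)_+^2,$$

$$V=\sum_jU_j+\Pi_0-(t+4)-\sum_i(z_i+4).$$

**The hidden function.** The word $w$ determines a path $(\zeta(t),\gamma(t))$ in the $(z,y)$ space:

$$\zeta(t)=w_1+\sum_{j<k}\chi(\tau_j-4)(w_{j+1}-w_j),\qquad\gamma(t)=\sum_jh_je_{w|j}.$$

Put $\psi(v)=\chi(2v)$ and $\eta(v)=1-\chi(16v-1)$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=\min\{1,\;(t+3)_+,\;(T+3-t)_+/2\}.$$

Put $\omega(t)=\varphi(t)+5-5\sum_j\psi(h_j)$, which lies in $[0,10]$. Finally, define

$$H_w=t-10\sum_j\psi(y_{w|j})-2\omega(t)\,\eta\big(\|z-\zeta\|^2+\|y-\gamma\|^2\big)+b\,q(z-\zeta).$$

The small absolute constant $b>0$ is fixed in Step 3 below. The point $x_w$ is given by $t=T+2$, $z=w_k$ and $y=\sum_je_{w|j}$.

We will use two identities. First,

$$G_w=\sum_jU_j+\|y\|_1+\Pi+\delta H_w,\qquad\Pi=\Pi_0+2(t+4)_-+2\sum_i(z_i+4)_-.$$

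Second, when $(z,y)$ is within distance $1/4$ of $(\zeta,\gamma)$,

$$H_w=t-2\varphi(t)-10-10\sum_j\big(\psi(y_{w|j})-\psi(h_j)\big)+b\|z-\zeta\|^2.\tag{10}$$

### C.3 Proof of Lemma 14

Call a word $u$ of level $j$ *active* if $\tau_j>0$ and $Q_u<r^2$. Each level has at most one active word. Indeed, words with different parents are separated by $y^{j-1}$. Words with the same parent are separated by $y^j$ if $\tau_j\ge3$. If $\tau_j\le3$, they are separated by $z$, since activity then forces $\|z-c_u\|<0.15$.

For the active word $u$ of level $j$, put

$$\beta_j=\beta(Q_u),\qquad\pi_j=|\beta'(Q_u)|(P_j+a_jy_u).$$

If there is no active word, put $\beta_j=\pi_j=0$. Also put $\pi_{k+1}=0$. We have $\pi_j\ge0$, because $y_u>-r$ and $P_j\ge1$ whenever $a_j>0$. The differential of $U_j$ is

$$dU_j=P_j'(1-\beta_j)\,dt+\pi_j\,dQ_u-\beta_j\,d(a_jy_u).\tag{11}$$

**Proof of (a).** On $\{Q_u<r^2\}$, the function $Q_u$ has bounded first and second derivatives, and $|y_u|\le2$. Since the summands have disjoint supports, each $\nabla U_j$ is $C$-Lipschitz.

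Levels with $\tau_j\le0$ vanish, and at most one level has $0<\tau_j\le5$. Every other level depends only on $y^{j-1}$, $y^j$ and $E(t)$, where $|E'|+|E''|\le C/k$. Hence $\nabla V$ is $C$-Lipschitz.

The bounds on $\nabla H_w$ follow from its formula, since $\omega$ and the first two derivatives of $\omega,\zeta,\gamma$ are bounded.

Next, $|U_j|\le C$ and $|H_w-t|\le Ck$. The penalty $\Pi_0$ dominates the linear terms up to $Ck$. This proves the two value bounds and shows that $G_w$ is coercive. Finally, distinct points $x_w$ are at distance at least $\sqrt2$.

**Proof of (b).** Near $x_w$, the active words are the prefixes of $w$. By (10),

$$G_w(x)-G_w(x_w)=\sum_j\big(E(t)+y_{w|j}\big)(1-\beta_j)+\sum_{u\text{ not a prefix}}|y_u|+\delta\Big(\tfrac12(t-T-2)^2+b\|z-w_k\|^2\Big).$$

Here $1-\beta_j=2v_j-v_j^2$, where $v_j=Q_{w|j}/r^2$ is a quadratic form in $x-x_w$. This gives the quadratic lower bound.

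For a small absolute $r_0$, the derivative of $1-\beta_j$ along $x-x_w$ is $4v_j-4v_j^2\ge\frac32(1-\beta_j)$. The factor $E+y_{w|j}$ is at least 1, and its derivative is at least $-1/2$. Thus every term has derivative at least its value, which proves (b).

**Proof of (c).** Fix $x$ and $\xi\in\partial G_w(x)$, and put $\sigma=\|\xi\|$.

*Step 1: a global bound.* The $z$-gradients of $U_j$ and $H_w$ are nonnegative multiples of vectors $z-z'$ with $\|z'\|\le2$. Taking the inner product with $z$ gives $\|z\|\le2+\sigma/2$.

For $t<0$ all $U_j$ vanish, and for $t>T+3$ they are nondecreasing in $t$. Hence $t$ is within $(\sigma+C\delta)/2$ of $[0,T+3]$.

For a word $v$ of level $j$, let $A_v$ indicate that $v$ is active, and let $A_v'$ indicate that $v$ is the parent of an active word. For some $s_v\in\partial|y_v|$,

$$\begin{aligned}\xi_v={}&s_v+2\operatorname{sign}(y_v)(|y_v|-2)_++\delta\,\partial_vH_w\\&+2\pi_j(y_v-h_jA_v)+2\pi_{j+1}(y_v-A_v')-a_j\beta_jA_v.\end{aligned}\tag{12}$$

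Call $v$ *special* if $A_v+A_v'>0$. There are at most $2k$ special words, and they have $|y_v|\le2$. Every other nonzero coordinate satisfies $|\xi_v|\ge\frac12+2(|y_v|-2)_+$. It therefore contributes at most $C\xi_v^2$ to $\|y\|_1+\Pi$.

Altogether, $G_w(x)\le C(k+\sigma^2)$. Since $G_w(x_w)\ge-Ck\delta$, this proves (c) when $\sigma\ge1/4$.

*Step 2: small subgradients.* From now on let $\sigma<1/4$. Then $\|z\|\le3$ and $-1\le t\le T+4$, so $\Pi=\Pi_0$ near $x$. By (12), $y\ge0$, and $y$ vanishes outside the special words.

If $\tau_j\le2$ and the active word $u$ of level $j$ has $y_u>0$, then (12) gives

$$1-a_j\beta_j\le\sigma+C\delta.\tag{13}$$

In particular, $y^j=0$ whenever $\tau_j\le1$.

If level $j$ has an active word $u$, this is its only special word, and

$$U_j+\|y^j\|_1=P_j(1-\beta_j)+(1-a_j\beta_j)y_u.$$

The last term is at most $2P_j(1-\beta_j)$ if $\tau_j\ge2$. For the at most one level with $1<\tau_j<2$, it is controlled by (13).

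If level $j$ has no active word, then either $y^j=0$, or $\tau_j>5$ and $\|y^j\|_1\le2\le2P_j(1-\beta_j)$.

Put $W=\sum_jP_j'(1-\beta_j)$. Summing over the levels and using (9) and Step 1, we obtain

$$G_w(x)-G_w(x_w)\le Ck(W+\sigma+\delta).\tag{14}$$

*Step 3: moving the clock.* If $t\le0$, then $W=0$. For $t>0$ we define a test direction $\dot x=(1,\dot z,\dot y)$. Suppose a level $j$ with $0<\tau_j\le5$ has an active word $u$. Set

$$\dot y_u=a_j'+h_j'\quad\text{if }y_u>0,\qquad\dot z=\frac{\rho_j'(z-c_u)}{2\|z-c_u\|^2}\quad\text{if }\|z-c_u\|^2>\rho_j.$$

In all other cases, and in all other coordinates, $\dot z$ and $\dot y$ are zero. Then $\|\dot x\|\le C$. Fix $b$ so small that the derivative of $b\,q(z-\zeta)$ along any such direction is at most $1/2$ in absolute value.

By (11), the derivative of $\sum_iU_i+\|y\|_1$ along $\dot x$ equals $W$ plus the following extra term.

- If $1\le\tau_j\le2$ and $y_u>0$, it is $a_j'\big((2\pi_j-\beta_j)y_u+1-a_j\beta_j\big)$. This is nonnegative, since $\pi_j\ge|\beta'(Q_u)|\ge\beta_j$.
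- If $2\le\tau_j\le3$, it is $h_j'(1-\beta_j)\ge0$ when $y_u>0$, and $2\pi_jh_jh_j'\ge0$ when $y_u=0$.
- Otherwise it is zero. For $3\le\tau_j\le4$, this holds because $\dot z$ cancels the change in $\rho_j$.

The derivative of $\Pi$ is nonnegative as well. Therefore

$$C\sigma\ge\langle\xi,\dot x\rangle\ge W+\delta\langle\nabla H_w,\dot x\rangle.\tag{15}$$

Since $\dot y$ has at most one nonzero entry, $|\langle\nabla H_w,\dot x\rangle|\le C$. Thus $W\le C(\sigma+\delta)$, and (14) gives

$$G_w(x)-G_w(x_w)\le Ck(\sigma+\delta).$$

Both claims of (c) now follow if we show that $\sigma\le c_2\delta$ implies $\|x-x_w\|<r_0$, for a small absolute constant $c_2$. Assume $\sigma\le c_2\delta$. The constants $c,C$ below do not depend on $c_0$ or $c_2$.

*Step 4: all active words are prefixes of $w$.* By (9) and $W\le C\delta$,

$$\sum_{j:\,\tau_j\ge1}(1-\beta_j)\le Ck\delta\le Cc_0.\tag{16}$$

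So every level with $\tau_j\ge1$ has an active word. The active words therefore form a chain, each being the parent of the next.

Suppose the longest active word $u$, of level $j$, is not a prefix of $w$. Then $(z,y)$ is more than $1/2$ away from $(\zeta,\gamma)$. If $\tau_j\ge3$, this is seen in $y^j$. Otherwise it is seen in $y^{j-1}$ when the parent is wrong, and in $z$ when the last letter is wrong.

The term of $H_w$ containing $\eta$ thus vanishes near $x$, and $\dot y$ changes no prefix coordinate. Hence $\langle\nabla H_w,\dot x\rangle\ge1/2$. This contradicts (15) for small $c_2$.

*Step 5: the point is close to the path.* The $z$-gradient of $U_j$ can be nonzero only if $0<\tau_j<4$ and the level has an active word. By Step 4, that word has last letter $w_j=\zeta$. It follows that

$$\langle\xi_z,z-\zeta\rangle\ge2b\delta\|z-\zeta\|^2,\qquad\text{so }\|z-\zeta\|\le Cc_2.$$

Put $\Delta=y-\gamma$. By Steps 2 and 4, $\Delta$ is supported on the prefixes with $\tau_j\ge1$. By (16), $\|\Delta\|^2\le Cc_0$.

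Consequently (10) holds near $x$. Every prefix with $\tau_j>0$ is active, and the last term of its $Q_u$ vanishes near $x$. Moreover,

$$\sum_{j:\,\tau_j>0}(1-\beta_j)\le C\|\Delta\|^2,\qquad\pi_j\ge c\quad\text{when }\tau_j\ge1.\tag{17}$$

For $u=w|j$ we have $(s_u-a_j\beta_j)\Delta_u\ge-(1-\beta_j)|\Delta_u|$. Indeed, $s_u=1$ if $\Delta_u>0$, and $a_j=1$ if $\Delta_u<0$. Also $\psi'(y_u)=0$ when $\tau_j\ge3$, so at most one coordinate in the support of $\Delta$ has $\partial_uH_w\ne0$.

Multiplying (12) by $\Delta_u$ and summing gives

$$\sigma\|\Delta\|\ge c\|\Delta\|^2-C\|\Delta\|^3-C\delta\|\Delta\|.$$

For small $c_0$, this yields $\|\Delta\|\le C\delta$. By (17), both $W$ and the sum in (17) are at most $C\delta^2$.

*Step 6: the clock is close to $T+2$.* On the range of Step 2,

$$1-2\varphi'(t)=\max\{-1,\min\{t-T-2,1\}\}.$$

Suppose $t\le T+2$, and test $\xi$ against the direction $(1,0,\gamma')$. Along it, every active $Q_u$ has derivative zero. By (11), the terms $\sum_jU_j+\|y\|_1$ contribute at most

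$$W+\sum_jh_j'(1-\beta_j)\le C\delta^2.$$

The contribution of $\Pi$ is nonpositive. By (10) and Step 5, the derivative of $H_w$ is at most $1-2\varphi'(t)+C(\delta+c_2)$. The total is at least $-C\sigma\ge-Cc_2\delta$. Therefore $1-2\varphi'(t)\ge-C(\delta+c_2)$, which gives $T+2-t\le C(\delta+c_2)$.

If $t\ge T+2$, then (10) and (11) give $\xi_t\ge\delta(1-2\varphi'(t))$. Hence $t-T-2\le c_2$.

Together with Step 5, this shows $\|x-x_w\|\le C(c_0+c_2)<r_0$ for small $c_0$ and $c_2$. This proves (c).

Finally, $G_w$ is coercive, so it has a minimizer, at which $0\in\partial G_w$. By (b) and (c), that minimizer is $x_w$. □
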